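# Root-NT Inference on Average Slopes in Binary Panels with Unbounded Two-Way Heterogeneities

Claude

*Autonomous unpublished manuscript*

**Abstract.** When slopes carry individual and time effects, the average slope depends on every individual, including those whose outcomes almost never change. We ask how dispersed the effects may be before root-$NT$ inference on this average breaks down. We study static logit and probit models with i.i.d. effects, bounded exogenous regressors that have idiosyncratic variation, and $N$ and $T$ of the same order. If the inverse Fisher information of an individual and that of a period have a finite moment of order above one, the maximum likelihood estimator exists with probability approaching one, and an analytical bias correction yields standard normal inference. If a first moment is infinite, the effects have densities, and the regressors are independent of them, then no estimator is root-$NT$ consistent. We locate the threshold for the probit model with Gaussian effects independent of the regressors. With an intercept and a binary regressor, the average slope is root-$NT$ estimable if and only if, at both values of the regressor, the individual and time components of the index have variances that *differ* by less than one.

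**Keywords:** incidental parameter problem; heterogeneous slopes; irregular identification; separation

**JEL Classification:** C23, C25

## 1 Introduction

Individual and time effects in the slopes let the response to a covariate vary across people and over time. Leng, Mao and Sun (2023), henceforth LMS, bring this specification to nonlinear panels. Their parameter of interest is the slope averaged over the individuals and periods in the sample. They correct the incidental parameter bias of its maximum likelihood estimator (MLE), assuming that the normalized information about the effects is bounded away from zero.

For an average slope, this assumption has real content. Consider a study of labor force participation in which some women work in every period. If the slope is homogeneous, these women can be dropped. If it is heterogeneous, dropping them changes the estimand, while keeping even one means that the MLE does not exist. Women who work in nearly every period have very noisy slope estimates, which enter the average with full weight. Such individuals arise as soon as the intercepts are Gaussian, as they are in many simulation designs.

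In this paper, we ask how much heterogeneity root-$NT$ inference on the average slope can tolerate. As a preview, take a static probit model with an intercept and a binary regressor that is independent of the effects. Let the individual and time effects be Gaussian with covariance matrices $\Sigma_\alpha$ and $\Sigma_\gamma$. When $N$ and $T$ grow proportionally, the average slope can be estimated at rate $\sqrt{NT}$ if and only if

$$|x'(\Sigma_\alpha-\Sigma_\gamma)x|<1\qquad\text{for }x=(1,0)'\text{ and }x=(1,1)'.\tag{1.1}$$

What matters is the imbalance between the two dimensions. Individual effects with variance two are too dispersed when the time effects are small. Effects with variance one hundred in both dimensions are asymptotically harmless, because extreme periods reveal the coefficients of extreme individuals, and conversely.

*Literature Review.* Bias correction with two-way effects builds on Fernández-Val and Weidner (2016), who bound the expected curvature of the likelihood away from zero in every cell $(i,t)$. Recent extensions keep such a bound (Czarnowske and Stammann, 2026; Yan, Zhang, Chen, Li and Fernández-Val, 2026). Chen, Li, Ouyang and Xu (2023) study linear functionals of bounded effects in the Rasch model. For logit networks, Yan, Jiang, Fienberg and Leng (2019) and Yan, Li and Zhang (2026) let scalar effects diverge under logarithmic growth conditions on the largest one. All these conditions control the least informative cell, and they cannot deliver (1.1). Within that region, the information in the worst cell can be an arbitrarily large negative power of $N$.

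Our question is also related to irregular identification. In linear panels with fixed $T$, regular estimation of an average slope depends on a moment of the inverse within-individual Gram matrix (Chamberlain, 1992; Graham and Powell, 2012). Andrews and Schafgans (1998) and Khan and Tamer (2010) show how relative tail behavior determines convergence rates in cross sections. Here the irregularity comes from the unobserved effects themselves, and it survives as $T\to\infty$.

*This paper.* We work with static logit and probit models, i.i.d. effects, and bounded exogenous regressors with idiosyncratic variation. Theorem 1 replaces the uniform curvature bound by a moment of order $p>1$ on the inverse information of an individual and of a period. The effects may be vectors, heavy-tailed, and correlated with the regressors. Theorem 2 shows that the first moment is necessary when the effects have densities and are independent of the regressors. Theorem 3 turns these conditions into a threshold for the Gaussian probit model and proves a polynomial loss of rate beyond it. We are not aware of earlier results of this kind for nonlinear two-way panels.

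Several ingredients are borrowed. The bias formula is that of Cox and Snell (1968) and Cordeiro and McCullagh (1991). Fixed-point arguments for likelihoods of growing dimension go back to Haberman (1977) and Portnoy (1988), and the lower bounds adapt Assouad's method. Jochmans and Weidner (2019) relate the precision of fixed effects to a spectral gap. Our main technical step, Lemma 2, derives such a gap from integrability of the inverse information.

Section 2 sets out the model, Section 3 gives the general results, and Section 4 treats Gaussian effects. Section 5 lists what remains open. All proofs are in the appendix.

*Notation.* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\preceq$ for the positive semidefinite order. The constant $C$ does not depend on $(N,T)$ and may change between lines. "With probability approaching one" is shortened to wpa1.

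## 2 Information in Heterogeneous Parameter Models

### 2.1 Model and Estimation

For $i\le N$ and $t\le T$, we observe $X_{it}\in\mathbb R^K$ and

$$Y_{it}=\mathbb 1\{\pi_{it}+\varepsilon_{it}>0\},\qquad \pi_{it}:=X_{it}'(a_i+b_t),\tag{2.1}$$

where $K$ is fixed and $X_{it}$ may include a constant. Let $\bar a$ and $\bar b$ be the sample means of the effects, and put

$$\theta_0:=\bar a+\bar b,\qquad \alpha_i^0:=a_i-\bar a,\qquad\gamma_t^0:=b_t-\bar b .$$

The coefficient vector is then $\theta_0+\alpha_i^0+\gamma_t^0$, with effects that sum to zero, as in LMS. The target $\theta_0$ is the in-sample average, not its population mean.

**Assumption 1.**

(*i*) $N,T\to\infty$ with $N/T\to\kappa\in(0,\infty)$.

(*ii*) The arrays $\{a_i\}$, $\{b_t\}$, $\{U_{it}\}$ and $\{\varepsilon_{it}\}$ are mutually independent. Each is i.i.d. with a fixed law. The distribution function $F$ of $\varepsilon_{it}$ is standard normal or standard logistic.

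(*iii*) $X_{it}=\chi(a_i,b_t,U_{it})$ for a fixed bounded function $\chi$, and $\mathbb E[X_{it}X_{it}'\mid a_i,b_t]\succeq \mathbb I_K/C$.

We say that the regressors are *independent of the effects* if $\chi$ depends on $U_{it}$ only.

**Remark 1 (idiosyncratic variation).** Part (*iii*) asks for more than variation within each individual and each period, which is the low-level rank condition proposed by LMS. Some strengthening is needed. If $X_{it}=(1,r_i+s_t)'$, as for age, then adding $(-r_i^2,r_i)'$ to $a_i$ and $(s_t^2,-s_t)'$ to $b_t$ leaves every index unchanged.

Stack $\theta$, $\alpha_1,\dots,\alpha_{N-1}$ and $\gamma_1,\dots,\gamma_{T-1}$ into $\vartheta\in\mathbb R^d$, where $d=K(N+T-1)$. Define $z_{it}$ by $z_{it}'\vartheta=X_{it}'(\theta+\alpha_i+\gamma_t)$ under the sum-to-zero normalization. The MLE $\widehat\vartheta$ maximizes $\sum_{i,t}\log F((2Y_{it}-1)z_{it}'\vartheta)$ over all of $\mathbb R^d$. Its first block is $\widehat\theta$.

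### 2.2 The Near-Stayer Problem

Let $f:=F'$, $h:=f/[F(1-F)]$ and $w:=hf$. Then $w_{it}:=w(\pi_{it})$ is the information that cell $(i,t)$ carries about its index. Define

$$\mathcal I_\alpha(a):=\mathbb E[w_{it}X_{it}X_{it}'\mid a_i=a],\qquad \mathcal I_\gamma(b):=\mathbb E[w_{it}X_{it}X_{it}'\mid b_t=b],$$

and put $m_{\alpha,i}:=\|\mathcal I_\alpha(a_i)^{-1}\|$ and $m_{\gamma,t}:=\|\mathcal I_\gamma(b_t)^{-1}\|$. A large $m_{\alpha,i}$ marks an individual whose outcomes are nearly deterministic over some range of the regressors.

The following heuristic explains (1.1). Let $X_{it}=1$, and let the effects be centered Gaussian with variances $\sigma_\alpha^2$ and $\sigma_\gamma^2$. Individual $i$ always has $Y_{it}=1$ when $a_i>\max_t(-b_t-\varepsilon_{it})$. The largest $a_i$ is about $(2\sigma_\alpha^2\log N)^{1/2}$. In the probit model, the right side is about $(2(1+\sigma_\gamma^2)\log T)^{1/2}$. Stayers therefore appear when $\sigma_\alpha^2>1+\sigma_\gamma^2$, and periods with constant outcomes appear when $\sigma_\gamma^2>1+\sigma_\alpha^2$. The main work is to show that nothing goes wrong before that point.

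## 3 Bias Correction and Asymptotic Theory

Let $q:=-hf'/2$. This equals $uw(u)/2$ for the probit and $[F(u)-1/2]w(u)$ for the logit. Define the information matrix, the leverages and the bias term by

$$H(\vartheta):=\sum_{i,t}w(z_{it}'\vartheta)z_{it}z_{it}',\qquad \rho_{it}(\vartheta):=z_{it}'H(\vartheta)^{-1}z_{it},$$

$$B(\vartheta):=H(\vartheta)^{-1}\sum_{i,t}q(z_{it}'\vartheta)\rho_{it}(\vartheta)z_{it}.$$

The corrected estimator $\widehat\theta_C$ is the first block of $\widehat\vartheta-B(\widehat\vartheta)$. Let $V$ and $\widehat V$ be the upper-left $K\times K$ blocks of $H(\vartheta_0)^{-1}$ and $H(\widehat\vartheta)^{-1}$. Thus $V$ is the Cramér–Rao bound for $\theta_0$, given the effects and the regressors.

**Assumption 2.** $\mathbb E\,m_{\alpha,i}^p+\mathbb E\,m_{\gamma,t}^p<\infty$ for some $p>1$.

**Theorem 1.** *Under Assumptions 1 and 2, the MLE exists and is unique wpa1, and*

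$$\widehat V^{-1/2}(\widehat\theta_C-\theta_0)\overset{\mathbb D}{\longrightarrow}\mathcal N(0,\mathbb I_K).$$

*Moreover, $\mathbb I_K/C\preceq NT\,V\preceq C\,\mathbb I_K$ wpa1, $NT(\widehat V-V)=o_{\mathbb P}(1)$, and $\widehat\theta-\widehat\theta_C=O_{\mathbb P}(1/\sqrt{NT})$.*

The variance and the bias keep the orders they have under bounded effects, and no trimming is needed. The next result shows that the exponent in Assumption 2 cannot be taken below one.

**Theorem 2.** *Let Assumption 1 hold, with regressors independent of the effects. Suppose that $a_i$ has a Lebesgue density and that $\mathbb E[c'\mathcal I_\alpha(a_i)^{-1}c]=\infty$ for some $c\in\mathbb R^K$. Then every estimator $\widetilde\theta$ satisfies*

$$\sqrt{NT}\,|c'(\widetilde\theta-\theta_0)|\overset{\mathbb P}{\longrightarrow}\infty,$$

*even if it uses the true laws of the effects. The same holds with individuals and periods exchanged.*

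If $\mathbb E\,m_{\alpha,i}=\infty$, then some coordinate vector $c$ satisfies the condition of the theorem.

**Remark 2 (two examples).** In the logit model, $w(u)\ge e^{-|u|}/4$, so $m_{\alpha,i}\le Ce^{C|a_i|}$, and similarly for periods. Gaussian effects therefore always satisfy Assumption 2.

Next, take either link and $K=1$, with $X_{it}$ uniform on $[-1,1]$ and independent of the effects, and with $b_t$ bounded. A change of variables shows that $\mathcal I_\alpha(a)$ has exact order $(1+|a|)^{-3}$. A finite moment of $a_i$ of order above three is then sufficient. If $a_i$ has a density, a finite third moment is necessary.

## 4 Gaussian Heterogeneities

**Assumption 3.** $F$ is standard normal, and the regressors are independent of the effects, with support $\mathcal X$. The effects are $a_i\sim\mathcal N(\mu_\alpha,\Sigma_\alpha)$ and $b_t\sim\mathcal N(\mu_\gamma,\Sigma_\gamma)$, with positive definite covariance matrices.

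Define

$$\eta_\alpha(x):=\frac{\Sigma_\alpha^{1/2}x}{\sqrt{1+x'\Sigma_\gamma x}},\qquad \lambda_\alpha:=\max_{|u|=1}\ \inf_{\mathcal B}\ \max_{x\in\mathcal B}\,[u'\eta_\alpha(x)]^2,\tag{4.1}$$

where $\mathcal B$ ranges over the bases of $\mathbb R^K$ contained in $\mathcal X$. The outer maximum is attained, because an infimum of continuous functions is upper semicontinuous. Define $\lambda_\gamma$ by exchanging $\alpha$ and $\gamma$. In (4.1), $u$ is the direction in which an individual is extreme, and $\mathcal B$ is the best set of regressor values from which to learn that individual's coefficients.

**Theorem 3.** *Let Assumptions 1 and 3 hold.*

(*i*) *If $\lambda_\alpha<1$ and $\lambda_\gamma<1$, then Assumption 2 holds, and so do the conclusions of Theorem 1.*

(*ii*) *If $\lambda_\alpha>1$, there is a proper subspace $\mathcal V\subset\mathbb R^K$ such that, for every $c\notin\mathcal V$, every $\epsilon>0$ and every estimator $\widetilde\theta$,*

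$$\mathbb P\left(|c'(\widetilde\theta-\theta_0)|\le (NT)^{-(1+1/\lambda_\alpha)/4-\epsilon}\right)\to0.$$

*The same holds with $\lambda_\gamma$ in place of $\lambda_\alpha$.*

The threshold has a closed form in two leading cases. In both, it also governs the existence of the MLE.

**Corollary 1 (saturated designs).** *Let Assumptions 1 and 3 hold, with $\mathcal X=\{x_1,\dots,x_K\}$. Put $\Delta_k:=|x_k'(\Sigma_\alpha-\Sigma_\gamma)x_k|$.*

(*i*) *If $\max_k\Delta_k<1$, the conclusions of Theorem 1 hold.*

(*ii*) *If $\Delta_k\ge1$ and $c=\sum_lc_lx_l$ with $c_k\neq0$, then $c'\theta_0$ has no $\sqrt{NT}$-consistent estimator.*

(*iii*) *If $\max_k\Delta_k>1$, then wpa1 the MLE does not exist.*

For an intercept and a binary regressor, the slope corresponds to $c=(1,1)'-(1,0)'$. This gives (1.1).

**Corollary 2 (convex support).** *Let Assumptions 1 and 3 hold, with $\mathcal X$ convex. Then $\lambda_\alpha^{1/2}$ is the distance from the origin to the convex hull of $\eta_\alpha(\mathcal X)$. If $\lambda_\alpha>1$, Theorem 3(ii) holds with $\mathcal V=\{0\}$, and wpa1 the MLE does not exist. The same statements hold for $\lambda_\gamma$.*

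**Example 1 (a continuous regressor).** Let $X_{it}=(1,Z_{it})'$, where $Z_{it}$ has support $[-M,M]$. Let $\Sigma_\alpha=\operatorname{diag}\{\sigma_{\alpha0}^2,\sigma_{\alpha1}^2\}$ and $\Sigma_\gamma=\operatorname{diag}\{\sigma_{\gamma0}^2,\sigma_{\gamma1}^2\}$. The midpoint of $\eta_\alpha(1,M)$ and $\eta_\alpha(1,-M)$ lies on the first axis, and no point of the hull has a smaller first coordinate. Hence

$$\lambda_\alpha=\frac{\sigma_{\alpha0}^2}{1+\sigma_{\gamma0}^2+M^2\sigma_{\gamma1}^2},\qquad \lambda_\gamma=\frac{\sigma_{\gamma0}^2}{1+\sigma_{\alpha0}^2+M^2\sigma_{\alpha1}^2}.$$

In this design, more slope heterogeneity can only enlarge the regular region. With a binary regressor, by contrast, it enters a second constraint in (1.1) and can destroy regularity.

## 5 Final Remarks

In static binary panels, root-$NT$ inference on the average slope is governed by the integrability of the inverse information, not by boundedness of the effects. Our results leave several gaps.

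First, we do not settle the case in which the inverse information has a finite mean but no higher moment. In the Gaussian probit model, we settle the boundary $\max\{\lambda_\alpha,\lambda_\gamma\}=1$ only for saturated designs. Second, Theorem 3(*ii*) is a lower bound, and we do not show that it is attained. Third, we correct the estimator directly, and we do not analyze the corrected likelihood of LMS under Assumption 2. Finally, we do not cover unbounded regressors or lagged outcomes. Heterogeneous state dependence is of particular interest, because an extreme individual then rarely visits one of the two states.

## Appendix

### A Technical Details

*The link function.* For the logit, $h\equiv1$. For the probit, $h(u)$ is the sum of the inverse Mills ratios at $u$ and $-u$. In both cases, the following standard bounds hold:

$$1/C\le h(u)\le C(1+|u|),\qquad |h'|+|h''|+|h'''|\le C,\qquad f(u)\le Ce^{-|u|},$$

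$$|f^{(k)}(u)|\le C(1+|u|)^kf(u)\ \ (k=1,2),\qquad f(u+\Delta)\le f(u)e^{(1+|u|)|\Delta|}.$$

In particular, $w$ is bounded and $F(1-F)\le Cf\le Cw$. Put $\bar w:=w+N^{-10}$. Treating $|u|\le20\log N$ and $|u|>20\log N$ separately gives, for each fixed $k\geq 0$,

$$\sup_{|\Delta|\le1/\log N}(1+|u+\Delta|)^kf(u+\Delta)\le C_k(\log N)^k\,\bar w(u).\tag{A.1}$$

The cell log-likelihood $l(u):=\log F((2Y-1)u)$ is strictly concave, with

$$\begin{aligned}l'&=h(Y-F), & l''&=h'(Y-F)-w,\\ l'''&=h''(Y-F)-2h'f-hf', & l''''&=h'''(Y-F)-3h''f-3h'f'-hf''.\end{aligned}\tag{A.2}$$

*Two inequalities.* We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4). Let $M_j$ be independent, centered, symmetric $n\times n$ matrices with $\|M_j\|\le R$ and $\|\sum_j\mathbb EM_j^2\|\le\sigma^2$. Then

$$\mathbb P\Big(\Big\|\sum_jM_j\Big\|\ge y\Big)\le2n\exp\Big(-\frac{y^2}{2\sigma^2+2Ry/3}\Big).\tag{A.3}$$

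For weights $k_j\ge0$, scalars $y_j$ and vectors $\zeta_j$, the Cauchy–Schwarz inequality gives

$$\Big|\sum_jk_jy_j\zeta_j\Big|^2\le\Big\|\sum_jk_j\zeta_j\zeta_j'\Big\|\sum_jk_jy_j^2.\tag{A.4}$$

### B Proofs

Theorem 1 rests on four lemmas. The first three control the design, and the fourth expands the MLE given the design. Define

$$A_i:=\sum_tw_{it}X_{it}X_{it}',\qquad G_t:=\sum_iw_{it}X_{it}X_{it}'.$$

Fix $\delta>0$ with $3\delta<1-1/p$.

**Lemma 1.** *Under Assumptions 1 and 2, wpa1, for all $i$ and $t$,*

$$\|A_i^{-1}\|\le2m_{\alpha,i}/T\le N^{-2\delta},\qquad\|G_t^{-1}\|\le2m_{\gamma,t}/N\le N^{-2\delta}.$$

**Proof.** By Markov's inequality, $\max_im_{\alpha,i}\le N^{1-3\delta}$ wpa1. Given $a_i$, the matrices

$$M_t:=\mathcal I_\alpha(a_i)^{-1/2}w_{it}X_{it}X_{it}'\,\mathcal I_\alpha(a_i)^{-1/2}$$

are i.i.d. and positive semidefinite, with mean $\mathbb I_K$ and norm at most $Cm_{\alpha,i}$. Hence $\mathbb E[M_t^2\mid a_i]\preceq Cm_{\alpha,i}\mathbb I_K$. By (A.3), $A_i\succeq(T/2)\mathcal I_\alpha(a_i)$ except with conditional probability at most $2K\exp(-T/(Cm_{\alpha,i}))$. A union bound proves the claim for individuals. Periods are symmetric. ∎

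For arrays $u=(u_i)$ and $v=(v_t)$ of $K$-vectors, let

$$Q(u,v):=\sum_{i,t}w_{it}[X_{it}'(u_i+v_t)]^2,\qquad\|u\|_A^2:=\sum_iu_i'A_iu_i,\qquad\|v\|_G^2:=\sum_tv_t'G_tv_t.$$

The next lemma says that estimating both sets of effects costs only a constant factor, relative to estimating each with the other known.

**Lemma 2.** *Under Assumptions 1 and 2, the following holds wpa1. For every $(u,v)$ there is $k\in\mathbb R^K$ such that*

$$\|u-k\|_A^2+\|v+k\|_G^2\le C\,Q(u,v).$$

**Proof.** Let $I_0:=\{i:|a_i|\le R\}$ and $T_0:=\{t:|b_t|\le R\}$. The constant $R$ is chosen below, large enough that $|I_0|\ge N/2$ and $|T_0|\ge T/2$ wpa1. Shift $(u,v)$ so that $\sum_{i\in I_0}u_i=0$, which leaves $Q$ unchanged. Write $\|u\|_A^2=\|u\|_0^2+\|u\|_1^2$, where the first term sums over $I_0$ and the second over its complement. Split $\|v\|_G^2$ in the same way.

*The core.* Put $S_0:=\sum_{I_0}|u_i|^2+\sum_{T_0}|v_t|^2$ and $E_{it}:=X_{it}X_{it}'-\mathbb E[X_{it}X_{it}'\mid a_i,b_t]$. Given the effects, the matrix of the quadratic form

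$$\sum_{I_0\times T_0}(u_i+v_t)'E_{it}(u_i+v_t)$$

is a sum of independent, centered, bounded matrices. Their variance parameter in (A.3) is at most $CN$. The form is therefore $O_{\mathbb P}(\sqrt{N\log N})\,S_0$, uniformly in $(u,v)$. By the normalization,

$$\sum_{I_0\times T_0}|u_i+v_t|^2=|T_0|\sum_{I_0}|u_i|^2+|I_0|\sum_{T_0}|v_t|^2.$$

On $I_0\times T_0$, the weights $w_{it}$ are bounded below by a positive constant depending on $R$. Assumption 1(*iii*) thus gives $Q\ge NS_0/C_R$ wpa1. Since $\|A_i\|,\|G_t\|\le CN$,

$$\|u\|_0+\|v\|_0\le C_R'\,Q^{1/2}.\tag{B.1}$$

*The tails.* Write one factor $X_{it}'u_i$ as $X_{it}'(u_i+v_t)-X_{it}'v_t$. Since $w_{it}|X_{it}|^2\le C$, the Cauchy–Schwarz inequality gives

$$\begin{aligned}\|u\|_1^2&\le\|u\|_1Q^{1/2}+C\sum_{i\notin I_0}|u_i|\sum_t|v_t|\\ &\le\|u\|_1\Big[Q^{1/2}+C\Big(\sum_{i\notin I_0}\|A_i^{-1}\|\sum_t\|G_t^{-1}\|\Big)^{1/2}\|v\|_G\Big],\end{aligned}$$

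where $C$ does not depend on $R$. By Lemma 1 and the law of large numbers, the product of the two sums is at most

$$4\,\mathbb E[m_{\alpha,i}\mathbb 1\{|a_i|>R\}]\ \mathbb E\,m_{\gamma,t}+o_{\mathbb P}(1).$$

We can therefore choose $R$ so that, wpa1,

$$\|u\|_1\le Q^{1/2}+\tfrac12\|v\|_G,\qquad\|v\|_1\le Q^{1/2}+\tfrac12\|u\|_A,$$

where the second inequality follows by symmetry. Adding these to (B.1) gives $\|u\|_A+\|v\|_G\le2(C_R'+2)Q^{1/2}$. ∎

From now on, $H$, $\rho_{it}$ and $q_{it}$ without an argument are evaluated at the truth.

**Lemma 3.** *Under Assumptions 1 and 2, wpa1, $H$ is nonsingular and*

$$\max_{i,t}\rho_{it}\le N^{-\delta},\qquad\sum_{i,t}\Big(w_{it}+\frac{q_{it}^2}{w_{it}}\Big)\rho_{it}^2\le C,\qquad\mathbb I_K/C\preceq NT\,V\preceq C\,\mathbb I_K.\tag{B.2}$$

**Proof.** Associate with $\vartheta$ the arrays $u_i=\theta+\alpha_i$ and $v_t=\gamma_t$. Then

$$\vartheta'H\vartheta=Q(u,v),\qquad z_{it}'\vartheta=X_{it}'(u_i+v_t),\qquad\theta=\bar u+\bar v.$$

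None of these changes under the shift in Lemma 2. If $Q=0$, then $u_i\equiv k$ and $v_t\equiv-k$, and the normalization forces $\vartheta=0$. So $H$ is nonsingular. Since $y'H^{-1}y=\sup_\vartheta(y'\vartheta)^2/\vartheta'H\vartheta$, Lemma 2 gives

$$\rho_{it}\le C\,X_{it}'(A_i^{-1}+G_t^{-1})X_{it},\qquad V\preceq C\Big(N^{-2}\sum_iA_i^{-1}+T^{-2}\sum_tG_t^{-1}\Big).$$

Lemma 1 and the law of large numbers now bound $\max\rho_{it}$ and $NT\,V$ from above. Taking $\theta=c$ with $|c|=1$ and zero effects in the supremum gives $c'Vc\ge1/(CNT)$.

For the remaining bound, note that $q^2/w=w(f'/f)^2/4$. For every $m>0$,

$$w+q^2/w\le C[w\log(e+m)+1/m].$$

This is immediate for the logit. For the probit, split at $u^2=4\log(e+m)$ and use $u^2w(u)\le Ce^{-u^2/4}$. Take $m=m_{\alpha,i}$ and use the identity $\sum_tw_{it}X_{it}'A_i^{-1}X_{it}=K$. Lemma 1 then yields

$$\sum_t\Big(w_{it}+\frac{q_{it}^2}{w_{it}}\Big)(X_{it}'A_i^{-1}X_{it})^2\le\frac{C\,m_{\alpha,i}\log(e+m_{\alpha,i})}{T}.$$

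The sum over $i$ is bounded wpa1 by Assumption 2. The terms in $G_t$ are symmetric. ∎

**Lemma 4.** *Let $N/T\to\kappa$. Fix a nonrandom sequence of effects and regressors for which $H$ is nonsingular and (B.2) holds. Then $\widehat\vartheta$ exists and is unique wpa1, and*

$$\|H^{-1/2}H(\widehat\vartheta)H^{-1/2}-\mathbb I_d\|=o_{\mathbb P}(1),\qquad|H^{1/2}B(\widehat\vartheta)|=O_{\mathbb P}(1).$$

*For every nonrandom sequence of unit vectors $c\in\mathbb R^d$,*

$$c'H^{1/2}(\widehat\vartheta-B(\widehat\vartheta)-\vartheta_0)\overset{\mathbb D}{\longrightarrow}\mathcal N(0,1).$$

**Proof.** Index cells by $j$, $k$ and $n$, and discard those with $z_j=0$. Write $U\lesssim u$ if, for every $\epsilon>0$, $U\le N^\epsilon u$ wpa1, simultaneously over any free index. Put

$$\zeta_j:=H^{-1/2}z_j,\qquad P_{jk}:=\zeta_j'\zeta_k,\qquad c_j:=c'\zeta_j.$$

Then $|\zeta_j|^2=\rho_j$ and $\sum_jw_j\zeta_j\zeta_j'=\mathbb I_d$. There are $O(N^2)$ cells, so for large $N$,

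$$\sum_j\bar w_j\zeta_j\zeta_j'\preceq2\,\mathbb I_d,\qquad\sum_k\bar w_kP_{jk}^2\le2\rho_j,\qquad\sum_j\bar w_jc_j^2\le2,\qquad\sum_j\bar w_j\rho_j^2\le C.$$

Let $s_j:=l_j'(\pi_j)$. These scores are independent, with mean zero and variance $w_j$. By (A.2),

$$l_j''(\pi_j)=-w_j+\tau_js_j,\qquad l_j'''(\pi_j)=g_j+\sigma_js_j.$$

Here $\tau_j=h'/h$ and $\sigma_j=h''/h$ are bounded, and $g_j=-2h'f-hf'$, all evaluated at $\pi_j$. Let $\omega_j$ be the supremum of $|l_j'''|+|l_j''''|$ over $|u-\pi_j|\le1/\log N$. Both $\omega_j$ and $\tau_js_j$ are bounded. By (A.1) and (A.2), for each fixed $r\ge2$,

$$\mathbb E\omega_j+|g_j|+|q_j|+\mathbb E|s_j|^r\lesssim\bar w_j.$$

*Step 1: basic bounds.* Define

$$S:=\sum_js_j\zeta_j,\qquad\mathcal E:=\sum_j\tau_js_j\zeta_j\zeta_j',\qquad\Omega:=\sum_j\omega_j\zeta_j\zeta_j'.$$

Rosenthal's inequality and $|P_{jk}|\le\rho_j^{1/2}$ give

$$\mathbb E|\zeta_j'S|^r\le C_r\Big(\rho_j^{r/2}+\sum_k|P_{jk}|^r\mathbb E|s_k|^r\Big)\lesssim\rho_j^{r/2}.$$

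Take $r$ large and apply a union bound. Next apply (A.3) to $\mathcal E$ and to $\Omega-\mathbb E\Omega$, for which $R$ and $\sigma^2$ are $\lesssim N^{-\delta}$. With Markov's inequality for the last claim, we obtain

$$|\zeta_j'S|\lesssim\rho_j^{1/2},\qquad\|\mathcal E\|\lesssim N^{-\delta/2},\qquad\|\Omega\|\lesssim1,\qquad\sum_j\omega_j\rho_j^2\lesssim1.\tag{B.3}$$

Let $\beta_1:=\sum_j\tau_jw_j\rho_j\zeta_j$, which is bounded by (A.4). We have

$$\mathcal ES-\beta_1=\sum_j\tau_j(s_j^2-w_j)\rho_j\zeta_j+\sum_{j<k}s_js_kP_{jk}(\tau_j\zeta_j+\tau_k\zeta_k),$$

and the summands are uncorrelated. Hence

$$\mathbb E|\mathcal ES-\beta_1|^2\lesssim\sum_j\bar w_j\rho_j^2\le C,\qquad\mathbb E[c'(\mathcal ES-\beta_1)]^2\lesssim\sum_j\bar w_j\rho_jc_j^2\le2N^{-\delta}.\tag{B.4}$$

*Step 2: existence.* In the coordinates $x=H^{1/2}(\vartheta-\vartheta_0)$, the score equals $S-x+\mathcal Ex+\mathcal R(x)$. The remainder is $\mathcal R(x)=\sum_jr_j(x)\zeta_j$, where $|r_j(x)|\le\omega_j(\zeta_j'x)^2$ whenever $|\zeta_j'x|\le1/\log N$.

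Write $x=S+y$ with $|y|\le N^{\delta/4}$. By (B.3), the condition on $\zeta_j'x$ holds for all $j$ and all such $y$, wpa1. By (A.4), uniformly in $y$,

$$|\mathcal R(S+y)|^2\le8\|\Omega\|\Big(\sum_j\omega_j(\zeta_j'S)^4+N^{-\delta}|y|^4\|\Omega\|\Big)\lesssim1.$$

The continuous map $y\mapsto\mathcal ES+\mathcal Ey+\mathcal R(S+y)$ therefore has values of norm $\lesssim1$ on this ball. It maps the ball into itself wpa1, and Brouwer's theorem gives a fixed point $\widehat y$. Then $\widehat x:=S+\widehat y$ is a zero of the score. By strict concavity, it is the unique MLE. Moreover,

$$|\widehat y|\lesssim1,\qquad|\zeta_j'\widehat x|\lesssim\rho_j^{1/2}\le N^{-\delta/2}.\tag{B.5}$$

*Step 3: expansion.* The score equation gives $c'\widehat x=c'S+c'\mathcal ES+c'\mathcal E\widehat y+c'\mathcal R(\widehat x)$. By (B.3)–(B.5), the two middle terms sum to $c'\beta_1+o_{\mathbb P}(1)$. The last term differs from $\frac12\sum_jl_j'''(\pi_j)c_j(\zeta_j'S)^2$ by at most

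$$\sum_j\omega_j|c_j|\Big(|\zeta_j'\widehat x|^3+|\zeta_j'\widehat y|\,|\zeta_j'(\widehat x+S)|\Big)\lesssim N^{-\delta/2}\sum_j\omega_j|c_j|\big(\rho_j+|\zeta_j'\widehat y|\big)\lesssim N^{-\delta/2}.$$

We now treat the two parts of $l_j'''(\pi_j)=g_j+\sigma_js_j$ separately.

The part in $g_j$ is $S'\Gamma S/2$, where $\Gamma:=\sum_jg_jc_j\zeta_j\zeta_j'$. Since $|c_j|\le N^{-\delta/2}$, we have $\|\Gamma\|\lesssim N^{-\delta/2}$. Also,

$$\operatorname{trace}(\Gamma^2)\le\sum_{j,k}|g_jg_k|c_j^2P_{jk}^2\lesssim\sum_j\bar w_jc_j^2\rho_j\le2N^{-\delta}.$$

It follows that

$$\operatorname{Var}(S'\Gamma S)\le2\operatorname{trace}(\Gamma^2)+\|\Gamma\|^2\sum_j\rho_j^2\,\mathbb Es_j^4\to0.$$

So $S'\Gamma S$ equals its mean $\sum_jg_jc_j\rho_j$ up to $o_{\mathbb P}(1)$.

For the part in $\sigma_js_j$, write $\zeta_j'S=\rho_js_j+S_j$, where $S_j:=\sum_{k\ne j}P_{jk}s_k$ is independent of $s_j$. First,

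$$\mathbb E\Big|\sum_j\sigma_jc_j(\rho_j^2s_j^3+2\rho_js_j^2S_j)\Big|\lesssim\sum_j\bar w_j|c_j|\rho_j^{3/2}\le CN^{-\delta/2}.$$

It remains to bound $\sum_j\sigma_jc_js_jS_j^2$. Substitute

$$S_j^2=\sum_{k\ne j}P_{jk}^2w_k+\sum_{k\ne j}P_{jk}^2(s_k^2-w_k)+\sum_{k\ne n;\ k,n\ne j}P_{jk}P_{jn}s_ks_n.$$

Each of the three resulting sums consists of products of at most three independent centered variables. Two products are uncorrelated unless they have the same index set. The second moment of each sum is therefore at most six times the sum of the second moments of its terms. In all three cases, this is $\lesssim\sum_jw_jc_j^2\rho_j^2\le N^{-2\delta}$.

Since $\tau_jw_j+g_j/2=q_j$, we conclude that

$$c'\widehat x=c'S+c'\beta+o_{\mathbb P}(1),\qquad\beta:=\sum_jq_j\rho_j\zeta_j=H^{1/2}B(\vartheta_0).$$

The variable $c'S$ has variance one, and $\sum_jc_j^4\mathbb Es_j^4\lesssim N^{-\delta}$. Lyapunov's theorem gives $c'S\overset{\mathbb D}{\longrightarrow}\mathcal N(0,1)$. By (A.4) and (B.2), $|\beta|^2\le\sum_jq_j^2\rho_j^2/w_j\le C$.

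*Step 4: plug-in quantities.* Both $|w'(u)|$ and $|q'(u)|$ are at most $C(1+|u|)^3f(u)$. By (A.1) and (B.5), their plug-in values satisfy

$$|\widehat w_j-w_j|+|\widehat q_j-q_j|\lesssim N^{-\delta/2}\bar w_j.$$

Hence $\widehat J:=H^{-1/2}H(\widehat\vartheta)H^{-1/2}$ satisfies $\|\widehat J-\mathbb I_d\|\lesssim N^{-\delta/2}$. Because $\widehat\rho_j=\zeta_j'\widehat J^{-1}\zeta_j$, it follows that $|\widehat q_j\widehat\rho_j-q_j\rho_j|\lesssim N^{-\delta/2}\bar w_j\rho_j$. Finally, $H^{1/2}B(\widehat\vartheta)=\widehat J^{-1}\sum_j\widehat q_j\widehat\rho_j\zeta_j$, so (A.4) gives $|H^{1/2}B(\widehat\vartheta)-\beta|\lesssim N^{-\delta/2}$. ∎

**Proof of Theorem 1.** Condition on the effects and the regressors. By Lemma 3, they satisfy the hypotheses of Lemma 4 wpa1. That lemma applies to every sequence satisfying its hypotheses, so its conclusions hold uniformly over such designs, and hence unconditionally.

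Let the $d\times K$ matrix $E$ select the block $\theta$, so that $V=E'H^{-1}E$. For a unit vector $u\in\mathbb R^K$, the vector $c=H^{-1/2}EV^{-1/2}u$ has unit length. Lemma 4 and the Cramér–Wold device give $V^{-1/2}(\widehat\theta_C-\theta_0)\overset{\mathbb D}{\longrightarrow}\mathcal N(0,\mathbb I_K)$. Lemma 4 also gives

$$V^{-1/2}\widehat VV^{-1/2}\overset{\mathbb P}{\longrightarrow}\mathbb I_K,\qquad V^{-1/2}(\widehat\theta-\widehat\theta_C)=O_{\mathbb P}(1).$$

The bounds on $NT\,V$ in (B.2) complete the proof. ∎

**Proof of Theorem 2.** We hide an independent random sign in each individual effect and show that a fixed fraction of the signs leave no trace in the data.

*Step 1: the signs.* The function $\mathcal I_\alpha$ is continuous and positive definite. The vector $v(a):=\mathcal I_\alpha(a)^{-1}c/[c'\mathcal I_\alpha(a)^{-1}c]^{1/2}$ satisfies

$$v(a)'\mathcal I_\alpha(a)v(a)=1,\qquad[c'v(a)]^2=c'\mathcal I_\alpha(a)^{-1}c.$$

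Fix $M>0$. Partition a large cube finely, and evaluate $v(\cdot)$ at the centers. This gives disjoint cubes $\mathcal C_1,\dots,\mathcal C_J$ and vectors $v_1,\dots,v_J$ with

$$v_j'\mathcal I_\alpha(a)v_j\le2\ \text{ on }\mathcal C_j,\qquad\sum_j\mathbb P(a_i\in\mathcal C_j)(c'v_j)^2\ge M.$$

Let $g_j$ be the density of $a_i$ multiplied by the indicator of $\mathcal C_j$. Put $e_j:=v_j/\sqrt T$ and

$$\widetilde g_j(a):=\min\{g_j(a+e_j),\,g_j(a-e_j)\}.$$

Both translates $\widetilde g_j(\cdot\pm e_j)$ are at most $g_j$. By continuity of translation in $L^1$, $\int\widetilde g_j\to\mathbb P(a_i\in\mathcal C_j)$. We may therefore represent

$$a_i=\widetilde a_i+\xi_ie_{J_i},\qquad e_0:=v_0:=0.$$

Here the pairs $(\widetilde a_i,J_i)$ are i.i.d., $\widetilde a_i$ has sub-density $\widetilde g_j$ on $\{J_i=j\}$ for $j\ge1$, and $J_i=0$ carries the remaining mass. The $\xi_i$ are uniform signs, independent of each other and of these pairs. If $J_i=j\ge1$, the segment between $\widetilde a_i-e_j$ and $\widetilde a_i+e_j$ lies in $\mathcal C_j$.

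*Step 2: overlap.* Let $\mathcal F$ be generated by all the pairs $(\widetilde a_i,J_i)$, the time effects and the regressors. Let $P_i^\pm$ be the law of $(Y_{i1},\dots,Y_{iT})$ given $\mathcal F$ and $\xi_i=\pm1$.

The Hellinger affinity of the two laws is $\prod_t\cos d_{it}$, where $d_{it}$ is the difference between the two values of $\arcsin\sqrt F$ in period $t$. Since $(\arcsin\sqrt F)'=\sqrt w/2$,

$$d_{it}^2\le\frac12\int_{-1}^1w\big(X_{it}'(\widetilde a_i+ye_{J_i}+b_t)\big)(X_{it}'e_{J_i})^2\,dy.$$

Given $(\widetilde a_i,J_i)$, the $d_{it}^2$ are i.i.d. over $t$, bounded by $C_M/T$, and have mean at most $2/T$. Hoeffding's inequality and a union bound give $\max_i\sum_td_{it}^2\le3$ wpa1. On this $\mathcal F$-measurable event, and for large $T$, every affinity is at least $e^{-3}$. By the Cauchy–Schwarz inequality, the total mass of $\min\{P_i^+,P_i^-\}$ is at least half the squared affinity, and hence at least $p_0:=e^{-6}/2$.

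*Step 3: conclusion.* On that event, we can generate the outcomes using independent Bernoulli$(p_0)$ variables $D_i$, independent of $\mathcal F$ and of the signs. When $D_i=1$, the outcomes of individual $i$ are drawn from a law that does not depend on $\xi_i$.

Condition on $\mathcal F$, the $D_i$, all outcomes, and the signs with $D_i=0$. The estimator is then fixed, and the other signs remain independent and uniform. Thus $\sqrt{NT}\,c'(\theta_0-\widetilde\theta)$ equals a constant plus

$$N^{-1/2}\sum_iD_i\xi_i\,c'v_{J_i}.$$

The conditional variance of this sum converges in probability to a limit of at least $p_0M$, and its summands are $O(N^{-1/2})$. By the Berry–Esseen theorem, for every $L$,

$$\limsup\,\mathbb P\big(\sqrt{NT}\,|c'(\widetilde\theta-\theta_0)|\le L\big)\le\frac{2L}{\sqrt{2\pi p_0M}}.$$

Let $M\to\infty$. ∎

**Proof of Theorem 3.** (*i*) Since $w\ge f/C$, integrating over the Gaussian $b_t$ gives

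$$\mathcal I_\alpha(a)\succeq\frac1C\,\mathbb E\Big[X_{it}X_{it}'\exp\Big(-\frac{[X_{it}'(a+\mu_\gamma)]^2}{2(1+X_{it}'\Sigma_\gamma X_{it})}\Big)\Big].$$

Fix $\lambda\in(\lambda_\alpha,1)$. For each unit vector $u_0$, there is a basis $\mathcal B\subset\mathcal X$ on which $[u_0'\eta_\alpha(x)]^2<\lambda$. The inequality persists for $u$ near $u_0$ and for $x$ in an open neighborhood $\mathcal O$ of $\mathcal B$. Because $\mathcal B$ lies in the support, $\mathbb E[X_{it}X_{it}'\mathbb 1\{X_{it}\in\mathcal O\}]$ is positive definite.

Cover the unit sphere by finitely many such neighborhoods of points $u_0$. For $a=\mu_\alpha+r\Sigma_\alpha^{1/2}u$ with $|u|=1$ and $r\ge0$, we obtain

$$\|\mathcal I_\alpha(a)^{-1}\|\le C\exp\big((\lambda^{1/2}r+C)^2/2\big).$$

When $a=a_i$, $r^2$ is $\chi^2(K)$. Hence $\mathbb E\,m_{\alpha,i}^p<\infty$ for $p<1/\lambda$. Periods are symmetric.

(*ii*) Let $u^*$ attain the maximum in (4.1), and put

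$$\mathcal V:=\operatorname{span}\{x\in\mathcal X:[u^{*\prime}\eta_\alpha(x)]^2<\lambda_\alpha\}.$$

The set in braces contains no basis, so $\mathcal V$ is proper. For $c\notin\mathcal V$, choose $v\perp\mathcal V$ with $c'v\ne0$ and $|\Sigma_\alpha^{-1/2}v|=1$. Fix $\nu\in(1/\lambda_\alpha,1)$, and let $r_N:=(2\nu\log N)^{1/2}$.

On the ball of radius two around $r_Nu^*$, the standard normal density is at least $e^{-(r_N+2)^2/2}/C$. We may therefore represent

$$a_i=\widetilde a_i+D_i\xi_iv,\qquad\mathbb P(D_i=1)=p_N=N^{-\nu+o(1)}.$$

Here $D_i\in\{0,1\}$, the pairs $(\widetilde a_i,D_i)$ are i.i.d., and the $\xi_i$ are independent uniform signs. When $D_i=1$, $\Sigma_\alpha^{-1/2}(\widetilde a_i-\mu_\alpha)$ is uniform on the unit ball around $r_Nu^*$.

Let $C_1$ bound $|x'(\mu_\alpha+\mu_\gamma+\Sigma_\alpha^{1/2}y)|$ over $x\in\mathcal X$ and $|y|\le2$. Call individual $i$ *silent* if $D_i=1$ and

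$$\max_t\frac{|X_{it}'(b_t-\mu_\gamma)+\varepsilon_{it}|}{\sqrt{1+X_{it}'\Sigma_\gamma X_{it}}}<\lambda_\alpha^{1/2}r_N-C_1.$$

Whether $i$ is silent does not depend on the signs. Nor do the outcomes of a silent individual. Indeed, if $X_{it}\in\mathcal V$, then $X_{it}'v=0$. If $X_{it}\notin\mathcal V$, then $|u^{*\prime}\eta_\alpha(X_{it})|\ge\lambda_\alpha^{1/2}$, so that

$$Y_{it}=\mathbb 1\{X_{it}'\Sigma_\alpha^{1/2}u^*>0\}.\tag{B.6}$$

Each ratio in the definition is the absolute value of a standard normal variable. Given $D_i=1$, the probability of not being silent is thus at most $N^{1-\nu\lambda_\alpha+o(1)}\to0$. Since $Np_N\to\infty$, Markov's inequality shows that at least $Np_N/2=N^{1-\nu+o(1)}$ individuals are silent wpa1.

Condition on everything except the signs of the silent individuals. The data are then fixed, and $c'\theta_0$ is a constant plus $(c'v/N)\sum_{i\text{ silent}}\xi_i$. A sum of $n$ independent uniform signs falls in a given interval of length $L$ with probability at most $C(1+L)/\sqrt n$. Hence, for every $\epsilon'>0$,

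$$\mathbb P\big(|c'(\widetilde\theta-\theta_0)|\le N^{-(1+\nu)/2-\epsilon'}\big)\to0.$$

Take $\nu$ close to $1/\lambda_\alpha$ and $\epsilon'$ small, and use $N/T\to\kappa$. ∎

**Proof of Corollary 1.** By Assumption 1(*iii*), $\mathcal X$ is a basis, so

$$\lambda_\alpha=\max_k\frac{x_k'\Sigma_\alpha x_k}{1+x_k'\Sigma_\gamma x_k},$$

and symmetrically for $\lambda_\gamma$. Part (*i*) follows from Theorem 3(*i*).

For part (*ii*), suppose without loss of generality that $r:=x_k'\Sigma_\alpha x_k\ge1+s$, where $s:=x_k'\Sigma_\gamma x_k$. Let $\iota_l(a):=\mathbb P(X_{it}=x_l)\,\mathbb Ew(x_l'(a+b_t))$. Then $\mathcal I_\alpha(a)=\sum_l\iota_l(a)x_lx_l'$, and so

$$c'\mathcal I_\alpha(a)^{-1}c=\sum_lc_l^2/\iota_l(a).$$

Put $y:=x_k'(a+\mu_\gamma)$. Since $w(u)\le C(1+|u|)f(u)$, Gaussian integration gives

$$\iota_k(a)\le C(1+|y|)e^{-y^2/(2(1+s))}\le C(1+|y|)e^{-y^2/(2r)}.$$

When $a=a_i$, $y$ is $\mathcal N(\mu,r)$ for some $\mu$. Hence

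$$\mathbb E[1/\iota_k(a_i)]\ge\frac1C\int\frac{e^{\mu y/r}}{1+|y|}\,dy=\infty,$$

and Theorem 2 applies.

For part (*iii*), suppose that $\lambda_\alpha>1$. Some $x_k$ lies outside $\mathcal V$. Wpa1, there is a silent individual, and every individual has a period with $X_{it}=x_k$. By (B.6), the silent individual has the same outcome in all such periods. Move that individual's coefficient in a direction orthogonal to every $x_l$ with $l\ne k$, with the appropriate sign. This strictly raises the likelihood from any starting point, so no maximizer exists. ∎

**Proof of Corollary 2.** The set $\mathcal X$ is convex and spans $\mathbb R^K$, so each relative neighborhood of any of its points contains a basis. The infimum over $\mathcal B$ in (4.1) therefore equals $\min_{x\in\mathcal X}[u'\eta_\alpha(x)]^2$. By connectedness, $u'\eta_\alpha$ either vanishes somewhere on $\mathcal X$ or has constant sign. Hence

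$$\lambda_\alpha^{1/2}=\max_{|u|\le1}\min_{x\in\mathcal X}u'\eta_\alpha(x).$$

By the separating hyperplane theorem, this is the stated distance.

If $\lambda_\alpha>1$, the set that spans $\mathcal V$ is empty, so $\mathcal V=\{0\}$, and $X_{it}'\Sigma_\alpha^{1/2}u^*$ never vanishes. A silent individual then satisfies (B.6) in every period. Moving that individual's coefficient along $\Sigma_\alpha^{1/2}u^*$ strictly raises the likelihood, so no maximizer exists. ∎
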